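# Existence and Local Complexity of G-Variational Inequalities on Convex or Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $C$ be a bounded closed convex subset of a Hilbert space, let $G$ be a directed graph on $C$ containing all loops, and let $A$ be a continuous operator that is monotone along the edges of $G$. We prove that the $G$-variational inequality has a solution if the edge set is convex, and also if $G$ is transitive with closed convex neighbourhoods. No zero of $A$, symmetry or Property G is required. We then determine the cost of finding an $\varepsilon$-solution when $\operatorname{diam}C\le D$ and $A$ is $L$-Lipschitz and bounded by $LD$. Put $\kappa=LD^2/\varepsilon$. In the transitive case, an explicit projection iteration needs $O(\kappa)$ steps. In the convex case, the worst-case number of queries for methods that explore the graph from a starting vertex is $\exp(\Theta(\kappa))$, with constants independent of the dimension. It is $\exp(\Theta(\sqrt\kappa))$ if $G$ is also symmetric and $A$ is $G$-inverse strongly monotone with constant $1/L$. We apply the results to the $G$-minimization problem.

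**Keywords:** $G$-variational inequality; $G$-monotone operator; $G$-inverse strongly monotone mapping; query complexity

**MSC:** 47H05; 47J20; 47J25; 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, and $P_Q$ is the metric projection onto a closed convex set $Q$. For $A:C\to H$, the set $VI(C,A)$ consists of the points $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. It is nonempty when $A$ is continuous and monotone [1,2].

Let $G=(V(G),E(G))$ be a directed graph with $V(G)=C$. Following Jachymski [3], **we always assume that $E(G)$ contains every loop $(x,x)$.** The neighbourhood of $x$ is $N(x)=\{y:(x,y)\in E(G)\}$. We call $G$ *convex* if $E(G)$ is a convex subset of $H\times H$, *symmetric* if $E(G)=E(G^{-1})$, and *transitive* if $y\in N(x)$ implies $N(y)\subset N(x)$.

After the work of Tiammee et al. [4] on $G$-nonexpansive mappings, Kangtunyakarn posed the following problem.

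**Definition 1** ([5]). The *$G$-variational inequality* asks for $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in N(x).\tag{1}$$
Its solution set is denoted by $G\text{-}VI(C,A)$.

**Definition 2.** The operator $A$ is *$G$-monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $(x,y)\in E(G)$. It is *$\alpha$-GISM* [5], where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $(x,y)\in E(G)$.

Kangtunyakarn [5] studied a Halpern iteration built on $P_C(I-\lambda A)$. Kheawborisut and Kangtunyakarn [6] treated combinations $aA+(1-a)B$ together with a fixed point constraint; see also [7,8]. The main theorem of [6] assumes that $G$ is convex, transitive and symmetric, that Property G holds, and that the operator has a zero. In that setting, Lemma 5 of [6] identifies the solutions with the zeros, so every solution found also solves the classical problem. The next example shows how much lies outside that setting.

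**Example 1.** Let $U$ be the closed unit ball of $\ell^2$. By [9], there are an $M$-Lipschitz map $T:U\to U$ and $\gamma>0$ with $\|q-Tq\|\ge\gamma$ on $U$. Put $C=[0,1]\times U$ and $A(t,q)=(t,q-Tq)$. Join $(t,q)$ to $(t',q')$ when $t'-t\ge\sqrt{2M}\,\|q'-q\|$.

This graph is closed, convex and transitive. On its edges, $\langle Ax-Ay,x-y\rangle\ge\frac12\|x-y\|^2$, so the Lipschitz operator $A$ is GISM. However, for every $x=(t,q)$, the point $y=(t,Tq)$ gives $\langle Ax,x-y\rangle\ge\gamma^2$. Thus $A$ has no zero, $P_C(I-\lambda A)$ has no fixed point for $\lambda>0$, and the classical problem does not even have arbitrarily accurate approximate solutions. Theorem 2 below nevertheless gives strong convergence to a solution of (1).

The conclusions of [6] single out convexity and transitivity as the essential hypotheses. We determine what each contributes. Our first result is that, for continuous $G$-monotone operators, **convexity of $G$ alone guarantees a solution of (1)**. So does transitivity with closed convex neighbourhoods (Theorem 1).

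The two hypotheses differ greatly when one wants to find a solution. Put
$$\operatorname{gap}(x)=\sup_{y\in N(x)}\langle Ax,x-y\rangle,$$
and call $x$ an *$\varepsilon$-solution* if $\operatorname{gap}(x)\le\varepsilon$. For the quantitative results we assume
$$\operatorname{diam}C\le D,\qquad\|Ax\|\le LD,\qquad\|Ax-Ay\|\le L\|x-y\|\quad(x,y\in C),\tag{2}$$
and $\kappa:=LD^2/\varepsilon\ge2$.

A *local method* starts at a vertex $x_0$, evaluates $A$ freely, and learns about $G$ by querying vertices. Each queried vertex, and the output, must lie in the convex hull of $x_0$ and the neighbours revealed so far. A *full query* at $x$ reveals $N(x)$. A *weak query* returns one $y\in N(x)$ with $\langle Ax,x-y\rangle>\varepsilon$, or reports that there is none. Under (2), Theorems 2–5 give the following worst-case costs of finding an $\varepsilon$-solution by a local method. All constants are absolute.

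| Graph | Operator | Cost |
|---|---|---|
| transitive, closed convex neighbourhoods | $G$-monotone | $O(\kappa)$ projections onto neighbourhoods and evaluations of $A$ |
| convex | $G$-monotone | $\exp(\Theta(\kappa))$ queries, weak or full |
| convex and symmetric | $(1/L)$-GISM | $\exp(\Theta(\sqrt\kappa))$ queries, weak or full |

Problem (1) is a quasi-variational inequality with constraint map $N$. The usual existence theorems for such problems use compactness and continuity of the constraint map [10]. The usual rates use strong monotonicity and a contraction condition on the projections [11]. We use none of these assumptions.

Several ideas are borrowed. The Zorn argument in Theorem 1 is close to that of Espínola and Wiśnicki [12] for order-preserving maps. The iteration in Theorem 2 adapts Malitsky's reflected gradient method [13] and its anchored version by Cai and Zheng [14], which obtains the same order for monotone problems on a fixed set.

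Solving subproblems on growing polytopes goes back to simplicial decomposition [15] and the double oracle method [16]. For games with best-response oracles, Assos et al. [17] gave exponential upper bounds in terms of combinatorial dimensions. Zhang and Sandholm [18] gave exponential lower bounds from the "bigger number" game, which also underlies Theorem 5. Theorem 4 uses the Hilbert matrix, as in the study of triangular truncation [19], and recursive regularization [20].

The main new points are that convexity forces monotonicity to extend to a transitive graph (Lemma 3), and that a whole run of the iteration can be written as one well-conditioned variational inequality (Theorem 3).

## 2. Preliminaries

We use the standard fact that, for $p\in Q$, one has $p=P_Qv$ if and only if $\langle v-p,y-p\rangle\le0$ for all $y\in Q$. We also need two classical results.

**Lemma 1** ([1,2]). *If $Q\subset H$ is nonempty, bounded, closed and convex, and $B:Q\to H$ is continuous and monotone, then $VI(Q,B)\neq\emptyset$.*

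**Lemma 2** (Hilbert's inequality [21]). *For $a_1,\dots,a_n,p_1,\dots,p_n\in H$,*
$$\Big|\sum_{s\ne t}\frac{\langle a_t,p_s\rangle}{t-s}\Big|\le\pi\Big(\sum_t\|a_t\|^2\Big)^{1/2}\Big(\sum_s\|p_s\|^2\Big)^{1/2}.$$

The vector form follows from the scalar one by taking coordinates and applying the Cauchy–Schwarz inequality.

The next lemma finds a transitive structure inside every convex graph.

**Lemma 3.** *Let $G$ be convex. Then $K=\{t(q-p):t\ge0,\ (p,q)\in E(G)\}$ is a convex cone. Let $A$ be continuous and $\alpha\ge0$. If*
$$\langle Ay-Ax,y-x\rangle\ge\alpha\|Ay-Ax\|^2\tag{3}$$
*holds for all $(x,y)\in E(G)$, then it holds for all $x,y\in C$ with $y-x\in K$.*

**Proof.** The set $K$ is the cone over a convex set, so it is convex. Let $y-x=t(q-p)$ with $(p,q)\in E(G)$ and $t>0$. For an integer $m\ge1$, put $\theta=t/(m+t)$ and
$$c_i=x+\tfrac im(y-x),\qquad w_i=\theta p+(1-\theta)c_i\qquad(0\le i\le m).$$
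Then $w_{i+1}-w_i=(y-x)/(m+t)=\theta(q-p)$, and so
$$(w_i,w_{i+1})=\theta(p,q)+(1-\theta)(c_i,c_i)\in E(G).$$
All $m$ steps are equal. Summing (3) over them gives
$$\langle Aw_m-Aw_0,w_m-w_0\rangle\ge\alpha m\sum_{i<m}\|Aw_{i+1}-Aw_i\|^2\ge\alpha\|Aw_m-Aw_0\|^2.$$
As $m\to\infty$, we have $w_0\to x$ and $w_m\to y$. □

We now analyse an iteration using only inequalities between consecutive points. Given $x_0\in C$ and $z_1,x_1,\dots,z_n,x_n\in C$, put $x_{-1}=x_0$, $\lambda=1/(4L)$, $\beta_k=3/(k+5)$, and
$$u_k=2x_{k-1}-x_{k-2},\qquad v_k=\beta_kx_0+(1-\beta_k)(x_{k-1}-\lambda Az_k).\tag{4}$$

**Lemma 4.** *Let $\operatorname{diam}C\le D$ and let $A$ be $L$-Lipschitz. Suppose that*

*(a) $\langle u_k-z_k,x_k-z_k\rangle\le0$ for $1\le k\le n$;*

*(b) $\langle v_k-x_k,x_{k+1}-x_k\rangle\le0$ and $\langle v_{k+1}-x_{k+1},x_k-x_{k+1}\rangle\le0$ for $1\le k<n$;*

*(c) $\langle Ax_{k+1}-Ax_k,x_{k+1}-x_k\rangle\ge0$ for $1\le k<n$.*

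*Then, for every $y\in C$,*
$$\lambda\langle Ax_n,x_n-y\rangle\le\frac{9D^2}{n+2}+\frac{n+5}{n+2}\langle v_n-x_n,y-x_n\rangle.\tag{5}$$

**Proof.** Translate so that $x_0=0$. Put $\mu_k=3/(k+2)$, so that $1-\beta_k=1/(1+\mu_k)$. Define
$$d_k=x_k-x_{k-1},\qquad e_k=\lambda(Ax_k-Az_k),\qquad g_k=(1+\mu_k)(v_k-x_k).$$
By (4),
$$r_k:=\lambda Ax_k+g_k=e_k-d_k-\mu_kx_k.$$
By (a), $\|x_k-z_k\|\le\|x_k-u_k\|=\|d_k-d_{k-1}\|$. Hence $\|e_k\|\le\frac14\|d_k-d_{k-1}\|$.

Fix $1\le k<n$, and write $d=d_{k+1}$, $e=e_{k+1}$, $\mu=\mu_{k+1}$ and $q=d-d_k$. By (b) and (c), $\langle r_{k+1}-r_k,d\rangle\ge0$. Therefore
$$\langle q,d\rangle-\langle e-e_k,d\rangle+\mu\|d\|^2\le(\mu_k-\mu)D\|d\|.\tag{6}$$
Let $V_k=\frac12\|d_k-e_k\|^2+\frac12\|e_k\|^2$. The left side of (6) equals
$$V_{k+1}-V_k+\|e_k+\tfrac12q\|^2+\tfrac14\|q\|^2-\|e\|^2+\mu\|d\|^2,$$
which is at least $V_{k+1}-V_k+3\|e\|^2+\mu\|d\|^2$. The right side is at most $\frac\mu4\|d\|^2+(\mu_k-\mu)^2D^2/\mu$. Since $V_{k+1}\le\frac34\|d\|^2+2\|e\|^2$ and $\mu\le1$, we obtain
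$$(1+\mu_{k+1})V_{k+1}\le V_k+\frac{3D^2}{(k+2)^2(k+3)}.$$

Multiplying by $\omega_k=(k+3)(k+4)(k+5)$ gives $\omega_{k+1}V_{k+1}\le\omega_kV_k+10D^2$. Also $V_1\le\frac78D^2$, so $\omega_1V_1\le105D^2$. Thus
$$\omega_nV_n\le(10n+95)D^2\le18(n+5)D^2,$$
and $V_n\le18D^2/(n+2)^2$. It follows that $\|r_n\|\le\sqrt{2V_n}+\mu_nD\le9D/(n+2)$. Now (5) follows from
$$\lambda\langle Ax_n,x_n-y\rangle=\langle r_n,x_n-y\rangle+\langle g_n,y-x_n\rangle.\qquad\square$$

The last two lemmas count solutions of a variational inequality over increasing sets.

**Lemma 5.** *Let $Q_0\subset\dots\subset Q_m$ be nonempty closed convex sets in a Hilbert space, with $m\ge1$ and $\operatorname{diam}Q_m\le1$. Let $\Phi$ be $\frac15$-Lipschitz on $Q_m$, and suppose that $F=I-\Phi$ is bounded by $1$ there. Let $X^t$ be the fixed point of $P_{Q_t}\Phi$. If, for every $t<m$, some $Y^t\in Q_{t+1}$ satisfies $\langle FX^t,X^t-Y^t\rangle>\eta>0$, then $m\le(6/\eta)^4$.*

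**Proof.** We have $X^t\in VI(Q_t,F)$. The function $X\mapsto\langle FX,X-Y^t\rangle$ is $3$-Lipschitz, exceeds $\eta$ at $X^t$, and is nonpositive at $X^{t+1}$. Hence $\|X^{t+1}-X^t\|\ge\eta/3$.

For $s<t$, put $\Gamma(s,t)=\langle FX^s+FX^t,X^s-X^t\rangle$. Since $X^s\in Q_t$,
$$2\ge\Gamma(s,t)\ge\langle FX^s-FX^t,X^s-X^t\rangle\ge\tfrac45\|X^s-X^t\|^2.\tag{7}$$
For $s<l<t$, put $a=X^s-X^l$ and $b=X^l-X^t$. Expanding and using (7),
$$\begin{aligned}\Gamma(s,t)-\Gamma(s,l)-\Gamma(l,t)&=\langle\Phi X^l-\Phi X^t,a\rangle-\langle\Phi X^s-\Phi X^l,b\rangle\\&\ge-\tfrac15(\|a\|^2+\|b\|^2)\ge-\tfrac14\big(\Gamma(s,l)+\Gamma(l,t)\big).\end{aligned}$$
By induction, $\Gamma(s,s+2^j)\ge(\frac32)^j\frac4{45}\eta^2$ whenever $s+2^j\le m$. Choose $j$ with $2^j\le m<2^{j+1}$. Then (7) gives $(\frac32)^j\le\frac{45}2\eta^{-2}$, and so $m<2(\frac32)^{2j}\le(6/\eta)^4$. □

**Lemma 6.** *Let $\operatorname{diam}C\le1$ and $\|Ax\|\le1$ on $C$. Let $Bx=Ax+\mu(x-b)$, where $b\in C$ and $0<\mu\le1$. Suppose that $w_1,\dots,w_m\in C$ satisfy*
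$$\langle Bw_t,w_s-w_t\rangle\ge0,\qquad\langle Bw_s-Bw_t,w_s-w_t\rangle\ge\eta>0\qquad(s<t).$$
*If $\|w_t-w\|\le r$ and $\|Aw_t-a\|\le\rho$ for all $t$, where $w\in C$ and $\|a\|\le1$, then*
$$\ln m\le1+\ln(1+10/\eta)+2\pi r\rho/\eta.$$

**Proof.** Put $p_t=w_t-w$, $a_t=Aw_t-a$, and
$$q_t=\langle Aw_t+a,p_t\rangle+\mu\|w_t-b\|^2\in[-2,3].$$
For $s<t$, the hypotheses give
$$\eta\le\langle Bw_s+Bw_t,w_s-w_t\rangle=q_s-q_t+\langle a_t,p_s\rangle-\langle a_s,p_t\rangle.$$
There are $n\ge m/(1+10/\eta)$ indices whose values $q_t$ lie in one interval of length $\eta/2$. Relabel them $1,\dots,n$ in order. Then $\langle a_t,p_s\rangle-\langle a_s,p_t\rangle\ge\eta/2$ for $s<t$. Divide by $t-s$, sum, and apply Lemma 2:
$$\frac\eta2\,n(\ln n-1)\le\frac\eta2\sum_{s<t}\frac1{t-s}\le\sum_{s\ne t}\frac{\langle a_t,p_s\rangle}{t-s}\le\pi nr\rho.\qquad\square$$

## 3. Main Results

We begin with existence.

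**Theorem 1.** *Let $A:C\to H$ be continuous and $G$-monotone. Suppose that either*

*(i) $G$ is transitive and every $N(x)$ is closed and convex, or*

*(ii) $G$ is convex.*

*Then $G\text{-}VI(C,A)\ne\emptyset$.*

**Proof.** *Step 1. Case (i).* The sets $N(x)$ are nonempty and weakly compact. Any chain of them therefore has a common point $z$, and by transitivity $N(z)$ is contained in every member of the chain. Zorn's lemma gives a neighbourhood $Q$ that is minimal under inclusion.

Then $N(y)=Q$ for every $y\in Q$. Hence $Q\times Q\subset E(G)$, and $A$ is monotone on $Q$. Lemma 1 gives $x\in VI(Q,A)$. Since $N(x)=Q$, this point solves (1).

*Step 2. Case (ii).* Consider the convex sets $E$ with $E(G)\subset E\subset C\times C$ on which $\langle Ax-Ay,x-y\rangle\ge0$. By Zorn's lemma there is a maximal one, $E^*$. Its closure has the same properties, so $E^*$ is closed.

Let $K^*$ be the cone associated with $E^*$ in Lemma 3. By that lemma, $\{(x,y)\in C\times C:y-x\in K^*\}$ is another set of the same kind, and it contains $E^*$. The two sets are therefore equal, so $E^*$ is transitive. Step 1 gives a solution for $E^*$, which also solves (1) because $E(G)\subset E^*$. □

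In the transitive case, the classical rate survives.

**Theorem 2.** *Let $G$ be transitive with closed convex neighbourhoods, let $\operatorname{diam}C\le D$, and let $A$ be $G$-monotone and $L$-Lipschitz on $C$. For any $x_0\in C$, define, with (4),*
$$z_k=P_{N(x_{k-1})}u_k,\qquad x_k=P_{N(x_{k-1})}v_k\qquad(k\ge1).\tag{8}$$
*Then*
$$\operatorname{gap}(x_n)\le\frac{36LD^2}{n+2}\qquad(n\ge1),$$
*and every weak cluster point of $\{x_n\}$ solves (1). If moreover $\langle Ax-Ay,x-y\rangle\ge\nu\|x-y\|^2$ on $E(G)$ for some $\nu>0$, then $\{x_n\}$ converges strongly to a solution.*

**Proof.** *Step 1. The rate.* The set $N(x_{k-1})$ contains $x_{k-1}$, $x_k$ and all of $N(x_k)$. Thus (a)–(c) of Lemma 4 hold, and the last term of (5) is nonpositive for $y\in N(x_n)$. This proves the bound.

*Step 2. Cluster points.* Let $w$ be a weak cluster point. Each $N(x_n)$ is weakly closed and contains all later iterates, so $w\in N(x_n)$. Every $y\in N(w)$ therefore lies in $N(x_n)$, and
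$$\langle Ay,y-x_n\rangle\ge\langle Ax_n,y-x_n\rangle\ge-\operatorname{gap}(x_n).$$
Hence $\langle Ay,y-w\rangle\ge0$ on the convex set $N(w)$. Replacing $y$ by $w+t(y-w)$ and letting $t\downarrow0$ gives (1).

*Step 3. Strong convergence.* Under the additional hypothesis, every weak cluster point $w$ satisfies
$$\nu\|x_n-w\|^2\le\langle Aw,w-x_n\rangle+\operatorname{gap}(x_n).$$
So weakly convergent subsequences converge strongly. If $w'$ is another cluster point, this inequality gives $\nu\|w'-w\|^2\le\langle Aw,w-w'\rangle$. Passing to the limit in $\langle Ax_n,x_n-w'\rangle\le\operatorname{gap}(x_n)$ along a subsequence tending to $w$ gives $\langle Aw,w-w'\rangle\le0$. Thus $w=w'$. □

For deterministic first-order methods, the order $1/n$ is optimal in high dimension already on the complete graph [22].

We now drop transitivity. In the next two proofs we rescale to $L=D=1$, so that $\varepsilon=1/\kappa$. Rounds are numbered $t=0,1,\dots$, and each makes one weak query. The polytope $C_t\subset C$ is the convex hull of $x_0$ and the vertices returned before round $t$. The methods solve strongly monotone variational inequalities on polytopes exactly, and we count only their queries.

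**Theorem 3.** *Let $G$ be convex, let $A$ be $G$-monotone, and assume (2). From any $x_0\in C$, a local method finds an $\varepsilon$-solution with at most $\exp(c\kappa)$ weak queries, where $c$ is an absolute constant.*

**Proof.** *Step 1. We write a run of the iteration as a contraction.* Let $n=\lceil72\kappa\rceil$. Write the elements of $C^{2n}$ as
$$X=(X_1,\dots,X_{2n})=(z_1,x_1,\dots,z_n,x_n),$$
and define $\Phi X=(u_1,v_1,\dots,u_n,v_n)$ by (4). Give $H^{2n}$ the inner product
$$\langle X,Y\rangle_*=\sum_{j=1}^{2n}12^{-2j}\langle X_j,Y_j\rangle.$$
For $X,Y\in C^{2n}$, put $\delta_j=\|X_j-Y_j\|$, with $\delta_j=0$ for $j\le0$. By (4),
$$\|(\Phi X)_j-(\Phi Y)_j\|\le2\delta_{j-1}+\delta_{j-2}+\delta_{j-3}.$$
So $\Phi$ is Lipschitz in the new norm with constant $\frac2{12}+\frac1{12^2}+\frac1{12^3}<\frac15$.

Every coordinate of $FX=X-\Phi X$ has norm at most $2$. Hence $\|FX\|_*\le1$. The diameter of $C^{2n}$ in this norm is also at most $1$.

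*Step 2. The method.* Let $K_t$ be the convex cone generated by the directions $y-x$ of the edges $(x,y)$ returned before round $t$, with $K_0=\{0\}$. Put
$$Q_t=\{X\in C_t^{2n}:x_{k+1}-x_k\in K_t\text{ for }1\le k<n\}.$$
These are nonempty polytopes, increasing with $t$. In round $t$, compute the fixed point $X^t$ of $P_{Q_t}\Phi$, using the new inner product. Query its last coordinate $x_n$, and stop if it is an $\varepsilon$-solution.

*Step 3. The coordinates of $X^t$ satisfy Lemma 4.* We have
$$\langle\Phi X^t-X^t,Y-X^t\rangle_*\le0\qquad(Y\in Q_t).\tag{9}$$
Since $K_t$ is a convex cone, each of the following changes of one coordinate keeps $X^t$ in $Q_t$:

- replacing $z_k$ by $x_k$;
- replacing $x_k$ by $x_{k+1}$;
- replacing $x_{k+1}$ by $x_k$.

Substituting these points into (9) gives (a) and (b). Condition (c) follows from Lemma 3, because $K_t\subset K$.

*Step 4. We count the unsuccessful rounds.* Suppose that round $t$ returns $y$ with $\langle Ax_n,x_n-y\rangle>\varepsilon$. In (5) we have $\lambda=\frac14$, $\frac9{n+2}\le\frac\varepsilon8$ and $\frac{n+5}{n+2}\le2$. Therefore
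$$\langle v_n-x_n,y-x_n\rangle>\varepsilon/16.$$
Let $Y^t$ be $X^t$ with $x_n$ replaced by $y$. Then $Y^t\in Q_{t+1}$ and
$$\langle FX^t,X^t-Y^t\rangle_*>12^{-4n}\varepsilon/16.$$
By Lemma 5, there are at most $(96\kappa\cdot12^{4n})^4=\exp(O(\kappa))$ unsuccessful rounds. □

For the symmetric graphs and GISM operators considered in [6], the exponent improves.

**Theorem 4.** *Let $G$ be convex and symmetric, let $A$ be $(1/L)$-GISM, and assume (2). From any $x_0\in C$, a local method finds an $\varepsilon$-solution with at most $\exp(c\sqrt\kappa)$ weak queries, where $c$ is an absolute constant.*

**Proof.** By symmetry, the cone $K$ of Lemma 3 is a linear subspace. By induction, every $C_t$ lies in $C\cap(x_0+K)$. On this set Lemma 3 gives
$$\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2.\tag{10}$$

*Step 1. The method.* Put $\mu_i=2^i\varepsilon/4$ and $r_i=4^{-i}$. Let $m$ be the least integer with $r_m\le\varepsilon/8$. Then $m=O(\ln\kappa)$, $r_m>\varepsilon/32$ and $\mu_m\le\sqrt{2\varepsilon}\le1$.

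The method maintains a tree. A node of depth $i$ is a sequence $(b_0,\dots,b_i)$ of points of $C$, with $b_0=x_0$. It carries the operator
$$Bx=Ax+\mu_0(x-b_0)+\sum_{j=1}^i\mu_{j-1}(x-b_j)=Ax+\mu_i(x-\bar b),$$
where $\bar b\in C$ is a convex combination of the $b_j$.

Round $t$ starts at the root. At a node of depth $i$, compute the unique $w_i\in VI(C_t,B)$.

- If $i=m$, query $w_m$, and stop if it is an $\varepsilon$-solution.
- If $i<m$, move to a child with $\|b_{i+1}-w_i\|\le r_{i+1}$. If there is none, create the child with $b_{i+1}=w_i$ and move to it.

*Step 2. No two rounds end at the same node.* Add the variational inequalities for $w_i$ and $w_{i+1}$, and use monotonicity. This gives $\langle w_{i+1}-b_{i+1},w_i-w_{i+1}\rangle\ge0$, so
$$\|w_{i+1}-b_{i+1}\|^2+\|w_{i+1}-w_i\|^2\le\|w_i-b_{i+1}\|^2\le r_{i+1}^2.$$
Consequently $\|w_i-b_i\|\le r_i$ and $\|w_m-b_i\|\le\frac43r_i$. At the final node,
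$$\|Bw_m-Aw_m\|\le\mu_0\Big(1+\frac43\sum_{i\ge1}2^{i-1}4^{-i}\Big)\le\frac\varepsilon2.$$

Suppose that one round queries $w$ and receives $y$, and that a later round ends at the same node with the point $w'$. The later polytope contains $y$, so $\langle Aw',w'-y\rangle\le\varepsilon/2$. Also $\|w-w'\|\le2r_m\le\varepsilon/4$, and $x\mapsto\langle Ax,x-y\rangle$ is $2$-Lipschitz. Hence $\langle Aw,w-y\rangle\le\varepsilon$, a contradiction.

*Step 3. We count the children of a node of depth $i<m$.* Identify the children with their last entries, listed in order of creation. They solve the variational inequality for the same $B$ over increasing polytopes, so they satisfy the first inequality of Lemma 6. They lie within $r_i$ of $b_i$, and their images under $A$ lie within $r_i$ of $Ab_i$. Distinct children $w,w'$ are more than $r_i/4$ apart, so (10) gives
$$\langle Bw-Bw',w-w'\rangle\ge\|Aw-Aw'\|^2+\mu_ir_i^2/16.\tag{11}$$

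Put $\rho_j=2^jr_i\sqrt{\mu_i}$, and let $J$ be the least integer $j\ge0$ with $\rho_j\ge r_i$. Then $J=O(\ln\kappa)$. Every value of $\eta$ used below satisfies $1/\eta=O(\kappa^3)$.

Consider a family of children whose images lie in a ball of radius $\rho_{j+1}$, centred at a value of $A$. Choose a maximal subfamily whose images are $\rho_j$-separated. By (11) and Lemma 6 with $\eta=\rho_j^2$, the logarithm of its size is at most
$$O(\ln\kappa)+4\pi2^{-j}\mu_i^{-1/2}.$$
The balls of radius $\rho_j$ about its images cover all the images of the family.

Apply this splitting for $j=J-1,\dots,0$. For a family whose images lie in a ball of radius $\rho_0$, use Lemma 6 with $\eta=\mu_ir_i^2/16$. The logarithm of its size is at most $O(\ln\kappa)+32\pi\mu_i^{-1/2}$. Altogether, the logarithm of the number of children is at most
$$40\pi\mu_i^{-1/2}+O(\ln^2\kappa).$$

Summing over $i<m$ bounds the logarithm of the number of nodes of depth $m$ by $O(\sqrt\kappa)+O(\ln^3\kappa)=O(\sqrt\kappa)$. Step 2 completes the proof. □

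Both exponents are sharp. Let $R_t$ be the set of vertices reachable from $x_0$ by a path of length $t$. For convex $G$, these sets are convex and increase with $t$. Hence **after $t$ queries, even full ones, a local method can only output a point of $R_t$.**

**Theorem 5.** *For every $\kappa\ge32$, there are a simplex $C$ in a Euclidean space, a closed convex symmetric graph on $C$, a vertex $x_0$, and a linear monotone operator satisfying (2), such that every $\varepsilon$-solution has graph distance at least*
$$2^{\lfloor\kappa/8\rfloor}-1$$
*from $x_0$, where $\varepsilon=LD^2/\kappa$. There is also such an example with a linear $(1/L)$-GISM operator and distance at least*
$$2^{\lfloor\sqrt{\kappa/32}\rfloor}-1.$$

**Proof.** *Step 1. The operators.* Fix an integer $h\ge1$. Take an orthonormal basis $e_\sigma$ indexed by the binary words of lengths $1,\dots,h$. Define a skew isometry by
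$$Se_{\sigma0}=-e_{\sigma1},\qquad Se_{\sigma1}=e_{\sigma0}$$
for words $\sigma$ of length less than $h$, including the empty word.

List the $m=2^h$ words of length $h$ in lexicographic order. Let $c_j$ be $h^{-1/2}$ times the sum of $e_\sigma$ over the nonempty prefixes $\sigma$ of the $j$th word. The $c_j$ are linearly independent unit vectors with nonnegative inner products. Only the first position at which two words differ contributes to $\langle Sc_j,c_l\rangle$. Hence
$$\langle Sc_j,c_l\rangle=-1/h\qquad(j<l).\tag{12}$$

Let $C=\operatorname{conv}\{c_1,\dots,c_m\}$, $x_0=c_1$, $L=1$ and $D=\sqrt2$. Then $\varepsilon=2/\kappa$. The operators
$$A_1=S,\qquad A_2=\frac1{2h}\Big(S+\frac1hI\Big)$$
satisfy (2). The first is monotone. The second is $1$-GISM for any graph, since $\langle A_2v,v\rangle=\|v\|^2/(2h^2)\ge\|A_2v\|^2$.

*Step 2. The graph.* For $x=\sum_j\xi_jc_j\in C$, put $\tau_k(x)=\sum_{j\ge k}\xi_j$. Join $x$ and $y$ when
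$$\tau_{j+1}(y)\le4\tau_j(x)\quad\text{and}\quad\tau_{j+1}(x)\le4\tau_j(y)\qquad(1\le j<m).\tag{13}$$
This graph is closed, convex and symmetric, and contains all loops. By (13), $R_t\subset\operatorname{conv}\{c_1,\dots,c_{t+1}\}$ for $t<m$.

*Step 3. The gap is large on $R_{m-2}$.* Let $x\in R_{m-2}$, and let $k$ be the largest index with $\tau_k(x)\ge\frac14$. Then $k<m$. Put $y=\frac12(x+c_{k+1})$.

For $j\le k$ we have $\tau_{j+1}(y)\le1\le4\tau_j(x)$. For $j>k$ we have $\tau_{j+1}(y)=\frac12\tau_{j+1}(x)$. For all $j$ we have $\tau_{j+1}(x)\le2\tau_j(y)$. Thus $y\in N(x)$.

Since $\tau_{k+1}(x)<\frac14$, (12) gives
$$\langle A_1x,x-y\rangle=\frac1{2h}\Big(\sum_{j\le k}\xi_j-\sum_{j>k+1}\xi_j\Big)>\frac1{4h}.$$
Also $\langle x,x-y\rangle\ge\frac12(\|x\|^2-\|x\|)\ge-\frac18$. Hence $\langle A_2x,x-y\rangle>1/(16h^2)$.

Take $h=\lfloor\kappa/8\rfloor$ for $A_1$ and $h=\lfloor\sqrt{\kappa/32}\rfloor$ for $A_2$. In each case, $R_{m-2}$ contains no $\varepsilon$-solution. □

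Theorems 3–5 also have a purely geometric consequence.

**Corollary 1.** *For convex graphs and $G$-monotone operators satisfying (2), the worst-case directed distance from a vertex to the set of $\varepsilon$-solutions is $\exp(\Theta(\kappa))$ as $\kappa\to\infty$. For convex symmetric graphs and $(1/L)$-GISM operators satisfying (2), it is $\exp(\Theta(\sqrt\kappa))$.*

**Remark 1.** We compare these results with [5,6].

1. If $A$ and $B$ are continuous and $G$-monotone, so is $aA+(1-a)B$ for $a\in[0,1]$. Under either hypothesis of Theorem 1, the combination problem of [6] is therefore solvable, even if the two separate problems have no common solution.
2. We need no zero, Property G or domination condition on the iterates. We do assume that $C$ is bounded and $A$ is continuous, and we impose no additional fixed point constraint.
3. The query lower bounds concern local methods. The operators in Theorem 5 are monotone on all of $C$, so a method supplied with $P_C$ could solve those instances quickly.

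## 4. Application

The $G$-minimization problem of [6] asks for $x\in C$ with $f(x)\le f(y)$ for all $y\in N(x)$. There, $f$ is convex. We require only that $f$ be *$G$-convex*, meaning convex on each segment $[x,y]$ with $(x,y)\in E(G)$.

**Theorem 6.** *Let $G$ be convex. Let $f$ be $G$-convex and continuously differentiable on an open set containing $C$. Then $f$ has a $G$-minimizer. If $A=\nabla f$ also satisfies (2), a local method using at most $2\kappa^2+1$ weak queries finds $x$ with $f(x)\le f(y)+\varepsilon$ for all $y\in N(x)$.*

**Proof.** Convexity on an edge $[x,y]$ gives
$$\langle\nabla f(y),x-y\rangle\le f(x)-f(y)\le\langle\nabla f(x),x-y\rangle.$$
Thus $\nabla f$ is $G$-monotone, and $f(x)-f(y)\le\operatorname{gap}(x)$ for $y\in N(x)$. Theorem 1 gives a $G$-minimizer.

For the second assertion, query the current point $x$. If $y$ is returned, replace $x$ by $x+(y-x)/\kappa$. This decreases $f$ by more than
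$$\frac\varepsilon\kappa-\frac{LD^2}{2\kappa^2}=\frac{LD^2}{2\kappa^2}.$$
By (2), the oscillation of $f$ on $C$ is at most $LD^2$. So at most $2\kappa^2$ queries are unsuccessful. □

The exponential cost in Section 3 therefore does not arise for gradients. We finish with two examples that mark the limits of the theory.

**Example 2** (convex neighbourhoods alone do not suffice). Take $U,T,\gamma$ from Example 1. Put $C=U\times U$ and $A(p,q)=(p-Tq,\,q-p)$. Define
$$N(p,q)=\begin{cases}U\times\{q\},&\|p-Tq\|\ge\|q-p\|,\\ \{p\}\times U,&\text{otherwise.}\end{cases}$$
All loops are present, and every neighbourhood is closed and convex. The operator $A$ is Lipschitz, and $\langle Ax-Ay,x-y\rangle=\|x-y\|^2$ on edges. Testing with $(Tq,q)$ in the first case and $(p,p)$ in the second gives
$$\operatorname{gap}(p,q)\ge\max\{\|p-Tq\|,\|q-p\|\}^2\ge\gamma^2/4.$$
Thus there is no $\varepsilon$-solution for $\varepsilon<\gamma^2/4$.

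**Example 3** (without transitivity, exact solutions can be out of reach). Let $C\subset\mathbb R\times\ell^2$ consist of the points $(a,(2^{-k}\xi_k)_{k\ge1})$ with $0\le a\le1$ and $1\ge\xi_1\ge\xi_2\ge\dots\ge0$. In the coordinates $(a,\xi)$, join two points when
$$\xi'_{k+1}\le\xi_k,\qquad\xi_{k+1}\le\xi'_k,\qquad|a-a'|\le\xi_k+\xi'_k\qquad(k\ge1).$$
The set $C$ is compact and convex. The graph is closed, convex and symmetric, and contains all loops. Let $A$ be the constant operator $-(1,(2^{-k})_{k\ge1})$.

The edge from $(a,\xi)$ to $(a,(1,\xi_1,\xi_2,\dots))$ violates (1) unless $\xi\equiv1$. If $\xi\equiv1$, the edge to $(1,\xi)$ violates (1) unless $a=1$. So every solution has $a=1$.

On the other hand, every vertex reachable from $x_0=0$ has finitely supported $\xi$ and $a=0$. No local method starting at $0$ converges, even weakly, to a solution.

## 5. Conclusions

For continuous $G$-monotone operators on bounded closed convex sets, and graphs containing all loops, convexity of the edge set is enough for a $G$-variational inequality to be solvable. Transitivity determines how accessible the solutions are. Under (2), transitivity with closed convex neighbourhoods preserves the classical $O(\kappa)$ cost. With convexity alone, local methods still find approximate solutions in a dimension-free number of queries, but the worst-case number is $\exp(\Theta(\kappa))$, and exact solutions may lie outside the closure of everything they can reach.

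Two questions remain open. We do not know whether some local method always converges strongly on a nonsymmetric transitive graph with closed convex neighbourhoods when $A$ is only Lipschitz and $G$-monotone. For $(1/L)$-GISM operators on nonsymmetric convex graphs, our bounds leave the worst-case number of queries between $\exp(c\sqrt\kappa)$ and $\exp(c'\kappa)$.

## References

1. Browder, F.E. Nonlinear monotone operators and convex sets in Banach spaces. *Bull. Am. Math. Soc.* **1965**, *71*, 780–785.
2. Hartman, P.; Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Math.* **1966**, *115*, 271–310.
3. Jachymski, J. The contraction principle for mappings on a metric space with a graph. *Proc. Am. Math. Soc.* **2008**, *136*, 1359–1373.
4. Tiammee, J.; Kaewkhao, A.; Suantai, S. On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. *Fixed Point Theory Appl.* **2015**, *2015*, 187.
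5. Kangtunyakarn, A. The variational inequality problem in Hilbert space endowed with graphs. *J. Fixed Point Theory Appl.* **2020**, *22*, 4.
6. Kheawborisut, A.; Kangtunyakarn, A. An approximation algorithm for the combination of G-variational inequalities and fixed point problems. *Mathematics* **2025**, *13*, 122.
7. Sripattanet, A.; Kangtunyakarn, A. Approximation of G-variational inequality problems and fixed-point problems of G-κ-strictly pseudocontractive mappings by an intermixed method endowed with a graph. *J. Inequal. Appl.* **2023**, doi:10.1186/s13660-023-02975-5.
8. Khuangsatung, W.; Singta, A.; Kangtunyakarn, A. A regularization method for solving the G-variational inequality problem and fixed-point problems in Hilbert spaces endowed with graphs. *J. Inequal. Appl.* **2024**, *2024*, 15.
9. Lin, P.K.; Sternfeld, Y. Convex sets with the Lipschitz fixed point property are compact. *Proc. Am. Math. Soc.* **1985**, *93*, 633–639.
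10. Chan, D.; Pang, J.S. The generalized quasi-variational inequality problem. *Math. Oper. Res.* **1982**, *7*, 211–222.
11. Nesterov, Y.; Scrimali, L. Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* **2011**, *31*, 1383–1396.
12. Espínola, R.; Wiśnicki, A. The Knaster–Tarski theorem versus monotone nonexpansive mappings. *Bull. Pol. Acad. Sci. Math.* **2018**, *66*, 1–7.
13. Malitsky, Y. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.* **2015**, *25*, 502–520.
14. Cai, Y.; Zheng, W. Accelerated single-call methods for constrained min-max optimization. arXiv:2210.03096.
15. Lawphongpanich, S.; Hearn, D.W. Simplicial decomposition of the asymmetric traffic assignment problem. *Transp. Res. B* **1984**, *18*, 123–133.
16. McMahan, H.B.; Gordon, G.J.; Blum, A. Planning in the presence of cost functions controlled by an adversary. In *Proceedings of ICML*, 2003; pp. 536–543.
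17. Assos, A.; Attias, I.; Dagan, Y.; Daskalakis, C.; Fishelson, M. Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.
18. Zhang, B.H.; Sandholm, T. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.
19. Kwapień, S.; Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.* **1970**, *34*, 43–68.
20. Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems 31*, 2018.
21. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1952.
22. Ouyang, Y.; Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* **2021**, *185*, 1–35.
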